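# Minimax Regret of Linear Bandits under Arbitrary Patterns of Missing Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit with partially observed actions, the learner sees only some coordinates of $K$ action vectors that lie in an unknown $m$-dimensional subspace of $\mathbb R^d$. The existing guarantee requires coordinates to be hidden independently at a common rate, and it works by recovering the subspace. We determine the minimax regret for arbitrary missingness patterns, up to logarithmic factors and beyond a polynomial horizon. Suppose that the masks are independent of the actions and that each coordinate is visible with probability at least $p$. Then the minimax regret is $\sqrt{\min\{d,m/p\}\,T}$, and a polynomial-time algorithm attains it without knowing $m$, $p$, $T$ or the law of the masks. This holds although the subspace may be unidentifiable and the rewards cannot be predicted to the corresponding accuracy. The algorithm uses the fact that the identity of the best arm does not depend on the masks, and it enforces the resulting moment identities on its own choices. If masks may depend on the actions, even through one always-visible coordinate, the minimax regret becomes $\sqrt{mdKT}$.

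## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks one of $K$ vectors in $\mathbb R^d$ and receives a noisy linear reward. Dasarathy, Gattani and Jain [7] asked what happens when most coordinates of these vectors are hidden. They assume that the actions lie in an incoherent $m$-dimensional subspace and that each coordinate is revealed independently with probability $p$. Their algorithm estimates the subspace, imputes the actions and runs OFUL [1]. After a burn-in, its regret is $\widetilde O(m\sqrt T+\kappa m\sqrt T/(p^2\sqrt K))$, where $\kappa$ is a condition number. They leave open whether missingness must affect the $\sqrt T$ term, and what happens when missingness is informative.

In applications, features usually go missing together. Different hospitals record different variables, and tests are ordered in panels. Two coordinates may then never be seen together, and no amount of data need identify the subspace. So the underlying question cannot be answered by imputation: *when the visible coordinates determine an action, what does it cost not to know how they do so?*

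The answer depends on how the masks relate to the actions.

| Masks | Minimax regret |
|---|---|
| Independent of the actions; every pair of coordinates is regularly seen together | $\widetilde\Theta(\sqrt{mT})$ |
| Independent of the actions; arbitrary law | $\widetilde\Theta(\sqrt{\min\{d,m/p\}\,T})$ |
| Dependent on the actions | $\widetilde\Theta(\sqrt{mdKT})$ |

These rates are over polynomially conditioned instances, for $T$ at least a polynomial in the problem parameters. The last row assumes $K\ge4$ and $m\ge8\log_2K$. Our **main contributions** are as follows.

- **Optimal regret for every mask law.** Our algorithm BALM attains the first two rates in polynomial time (Theorem 2). It needs no incoherence, and conditioning affects only an additive term.
- **Balancing.** The main tool is a bandit algorithm for rewards with $D$ ordinary features and any number of nuisance features that have mean zero at the optimal arm. Its regret over $n$ rounds is $O(\sqrt{Dn}\log(Kn))$ (Theorem 1).
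- **Lower bounds.** The factor $1/\sqrt p$ is necessary (Theorem 3). The rewards themselves cannot be estimated as fast as BALM's average regret decays (Proposition 1).
- **Dependent masks.** Without independence, both the ambient dimension and the number of arms enter the leading term. We prove matching bounds (Theorem 4).

## 2 Related Work

**Linear Bandits.** With complete features and finitely many arms, regret $\widetilde O(\sqrt{dT})$ is classical [6]. Lale et al. [13] study approximately low-rank actions that are fully observed. Our starting point is [7], whose model is a special case of ours.

**Learning with Missing Features.** Hazan, Livni and Mansour [9] study supervised learning from low-rank data with arbitrary masks, and point out that prediction does not require completion. The spectral condition in Assumption 1 and the decoder (1) are versions of theirs. Their bounds are quasi-polynomial. Risebrow and Berrett [15] give minimax rates for regression with blockwise missingness, and [5, 19] study estimation when missingness is not at random. None of these works treats bandit feedback, under which the learner's own choices make the labeled data depend on the masks.

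**Nuisance Parameters and Side Information.** Semiparametric bandits [12] allow a nuisance term shared by all arms, and [18] exploits known linear constraints on the parameter. Our nuisance term varies across arms, and our constraint is on the optimal policy.

**Borrowed Techniques.** We use pairwise covariance estimation [4]. We split a statistic into an inverse-probability-weighted part and a mean-zero part, as in [16]. The bandit algorithm combines gradient updates of dual variables [2, 21], Kiefer's criterion for estimating a subset of parameters [11], reward-independent exploration [6, 20] and pessimism [10]. The view of a policy as its mean feature vector appears in [8].

## 3 Problem Setup

**Observation model.** In round $t$, actions $X_{t,1},\dots,X_{t,K}\in\mathbb R^d$ and masks $\Omega_{t,1},\dots,\Omega_{t,K}\subseteq[d]$ are drawn from a fixed unknown joint law, independently of the past. Actions within a round may be dependent. Let $P_\Omega$ be the coordinate projection onto $\Omega$. The learner sees the *arms* $a=(\Omega,P_\Omega X)$, chooses an index $i_t$, and receives
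$$r_t=\langle X_{t,i_t},\theta^\star\rangle+\eta_t,$$
where $\eta_t$ is conditionally $1$-sub-Gaussian. We assume $\|X_{t,i}\|\le1$ and $\|\theta^\star\|\le1$. Regret is measured against the fully informed choice:
$$R_T=\sum_{t\le T}\max_i\,\langle X_{t,i}-X_{t,i_t},\theta^\star\rangle .$$

Let $\Sigma=\frac1K\sum_i\mathbb E X_{t,i}X_{t,i}^\top$, with range $\mathcal U$. For a matrix $M$, write $M_\Omega=P_\Omega MP_\Omega$. The letters $C,c$ denote positive universal constants.

**Assumption 1 (Informative masks).** The rank $m_0$ of $\Sigma$ satisfies $1\le m_0\le m\le d$. Almost surely, every mask satisfies $\lambda_{m_0}(\Sigma_\Omega)\ge\lambda>0$. Each coordinate of each arm is visible with probability at least $p$.

**Assumption 2 (Independent masks).** The tuple of masks in a round is exchangeable and independent of the actions.

The masks may therefore be i.i.d. across arms or shared by all arms. The dependence among the coordinates of a mask is unrestricted.

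**Decoders.** Under Assumption 1, $P_\Omega$ maps $\mathcal U$ bijectively onto the range of $\Sigma_\Omega$. For $x\in\mathcal U$, the vector $\Sigma\Sigma_\Omega^+x$ lies in $\mathcal U$ and agrees with $x$ on $\Omega$, so it equals $x$. With $\beta=\Sigma\theta^\star$, this gives
$$\langle x,\theta^\star\rangle=\langle w_\Omega,P_\Omega x\rangle,\qquad w_\Omega=\Sigma_\Omega^+\beta,\qquad \Sigma_\Omega w_\Omega=P_\Omega\beta.\tag{1}$$

**Examples.** If each arm comes from one of $1/p$ sites that record disjoint sets of variables, then $\mathcal U$ is in general unidentifiable. If each mask consists of exactly $m$ random coordinates, then every $m$-dimensional subspace in general position completes the data exactly. Our results cover both cases.

## 4 Our Algorithm: BALM

BALM (*Balanced Arm seLection under Masking*) linearizes (1) around a rough estimate. The result is a linear model with $d(d+1)$ unknowns. Only $O(\min\{d,m/p\})$ combinations of them have to be learned from rewards. The rest are handled by making the chosen arms satisfy an identity that the optimal arms satisfy.

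> **Algorithm 1: BALM.** Play rounds 1 and 2 arbitrarily. For $n=2,4,8,\dots$, play the epoch of rounds $n+1,\dots,2n$ as follows.
> 1. Choose a uniformly random arm for $\lceil\sqrt n\rceil$ rounds.
> 2. Linearize the reward, using these rounds and the arms offered in rounds $1,\dots,n/2$. [Section 4.1]
> 3. Split the features, using the masks of rounds $n/2+1,\dots,n$. [Section 4.2]
> 4. Run Algorithm 2 with horizon $n$ until the epoch ends. [Section 4.3]

Fix an epoch and put $\tau=n^{-1/16}$. We write $A\lesssim B$ if $A\le(2d\log(2n)/(p\lambda))^{C}B$. Call $n$ *large* if $n\ge(2d/(p\lambda))^{C_0}$. The constant $C_0$ is chosen so that each of the finitely many bounds of the form $A\lesssim n^{-1/32}$ below implies $A<1$.

### 4.1 Linearizing the Reward

For coordinates $j,k$, possibly equal, let $N_{jk}$ count the rounds among $1,\dots,n/2$ in which some mask contains both. In each such round, average the product of the two coordinates over the arms that show both. Let $\hat\Sigma_{jk}$ be the mean of these $N_{jk}$ averages.

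A pair is *frequent* if $N_{jk}\ge n^{1/4}$, and a set $\Omega$ is *regular* if all its pairs are frequent. Let $\Delta$ equal $\hat\Sigma-\Sigma$ on frequent pairs and zero elsewhere. Let $\hat\beta_j$ be the average of the reward times coordinate $j$ of the played arm, over the rounds of Step 1 in which that coordinate is visible. Empty averages are zero.

For regular $\Omega$, let $H_\Omega$ project onto the eigenvectors of $\hat\Sigma_\Omega$ with eigenvalue at least $\tau$. Let $J_\Omega$ invert $\hat\Sigma_\Omega$ on that space and vanish on its orthogonal complement. For other $\Omega$, set $H_\Omega=J_\Omega=0$. Define
$$\hat w_\Omega=J_\Omega\hat\beta,\qquad F_\Omega x=\operatorname{vec}\big(J_\Omega x\,(1,\hat w_\Omega^\top)\big),\qquad \Theta=\operatorname{vec}[\,\beta-\hat\beta,\ \Delta\,].$$
Both $\langle\hat w_\Omega,x\rangle$ and $F_\Omega x$ depend only on the visible part of $x$.

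**Lemma 1 (Linearization).** *Under Assumptions 1 and 2, for large $n$, the following hold with probability at least $1-1/(2n)$.*

*(a) $\|\Theta\|\lesssim n^{-1/8}$.*

*(b) In a fresh round, $\mathbb E\max_i\|\Delta_{\Omega_i}\|_F^2\lesssim1/n$, and the probability that some mask is irregular is $\lesssim n^{-3/4}$.*

*(c) Let $\Omega$ be regular with $\lambda_{m_0}(\Sigma_\Omega)\ge\lambda$. Then $\operatorname{rank}H_\Omega\le m$ and $\|F_\Omega\|\lesssim1$. For $x\in\mathcal U$ with $\|x\|\le1$,*
$$\|(P_\Omega-H_\Omega)x\|\lesssim\|\Delta_\Omega\|,\qquad \big|\langle x,\theta^\star\rangle-\langle\hat w_\Omega,x\rangle-\langle\Theta,F_\Omega x\rangle\big|\lesssim n^{-1/8}\|\Delta_\Omega\|.$$

**Proof sketch.** A pair that is rarely seen is estimated poorly, but it is needed just as rarely. The remainder in (c) is a product of two estimation errors. See Appendix A.

### 4.2 Splitting the Features

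Let $\tilde P_\Omega=P_\Omega$ for regular $\Omega$, and $\tilde P_\Omega=0$ otherwise. Let $\bar P,\bar H,\bar F$ be the averages of $\tilde P_\Omega,H_\Omega,F_\Omega$ over the masks $\Omega_{s,1}$ with $n/2<s\le n$.

We cannot estimate $\mathcal U$, but we can find a space $W$ that nearly contains it.

- If every $N_{jk}\ge n^{15/16}$, let $W$ be the range of $H_{[d]}$.
- Otherwise let $W=\bar P^{-1/2}W'$, where $W'$ is spanned by the eigenvectors of $\bar P^{-1/2}\bar H\bar P^{-1/2}$ with eigenvalue at least $1/2$.

If $\bar P$ is singular or $W=\{0\}$, the epoch is played arbitrarily. Otherwise let $B\in\mathbb R^{d\times D}$ be an orthonormal basis of $W$. For an arm $a=(\Omega,P_\Omega x)$, define
$$y_0(a)=\langle\hat w_\Omega,x\rangle,\qquad u(a)=\tau B^\top\bar P^{-1}\tilde P_\Omega x,\qquad v(a)=\tau F_\Omega x-\bar FB\,u(a).\tag{2}$$

**Definition 1 (Balanced model).** Consider a bandit with i.i.d. rounds of $K$ arms and mean rewards $y(a)\in[-1,1]$. Let $a^\star$ denote an optimal arm of a round. Known maps $y_0$ and $\phi=(u,v)$, with $u(a)\in\mathbb R^D$, form a *balanced model for horizon $n$* if
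$$y(a)=y_0(a)+\langle \vartheta_u,u(a)\rangle+\langle \vartheta_v,v(a)\rangle+\xi(a)$$
for some $\vartheta=(\vartheta_u,\vartheta_v)$, and:

- (B1) $\|\vartheta\|\le1$, $\|\phi(a)\|\le1$ and $|\xi(a)|\le1$;
- (B2) $\mathbb E\max_a|\xi(a)|\le n^{-1/2}$ and $\mathbb E\max_a\xi(a)^2\mathbf 1\{\phi(a)\ne0\}\le1/n$;
- (B3) $\|\mathbb E\,v(a^\star)\|\le n^{-1/2}$.

**Lemma 2 (The features are balanced).** *Under Assumptions 1 and 2, for large $n$, with probability at least $1-1/n$ the maps (2) form a balanced model with $D\le\min\{d,4m/p\}$. If every pair of coordinates of an arm is visible together with probability at least $p$, then $D\le m$.*

**Proof sketch.** For a fixed action, $v$ nearly averages to zero over the mask. The optimal arm is selected by the actions alone, so its mask is an independent draw, which gives (B3). The bound on $D$ is a trace bound. See Appendix B.

### 4.3 Playing a Balanced Model

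For a design matrix $V_t$ with blocks indexed by $u$ and $v$, define
$$A_t=V_t^{uv}(V_t^{vv})^{-1},\qquad S_t=V_t^{uu}-A_tV_t^{vu},\qquad \sigma_t(a)=\|u(a)-A_tv(a)\|_{S_t^{-1}}.$$
Thus $\sigma_t$ is the confidence width that remains after $v$ is regressed out.

> **Algorithm 2.** Set $L=4\log(2Kn)$, $\alpha=4\sqrt L$, $\rho=5\sqrt{DL}$, $\hat\vartheta_u=0$ and $\bar\sigma\equiv1$. Run phases of lengths $\ell=1,2,4,\dots$.
> 1. Set $V_1=I$, $\nu_1=0$, $\gamma=\sqrt{\ell/D}$ and $g=y_0+\langle\hat\vartheta_u,u\rangle-\alpha\bar\sigma$.
> 2. For $t=1,\dots,\ell$, play
> $$a_t\in\arg\max_a\ \big\{g(a)+\langle\nu_t,v(a)\rangle+\gamma\,\sigma_t(a)^2\big\}.$$
> Set $V_{t+1}=V_t+\phi(a_t)\phi(a_t)^\top$. Let $\nu_{t+1}$ be the projection of $\nu_t-\rho\,\ell^{-1/2}v(a_t)$ onto the ball of radius $\rho$.
> 3. Set $\hat\vartheta=V_{\ell+1}^{-1}\sum_t\phi(a_t)(r_t-y_0(a_t))$, $\ \bar A=\frac1\ell\sum_tA_t$ and $\bar\sigma(a)=\|u(a)-\bar Av(a)\|_{S_{\ell+1}^{-1}}$.

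**Theorem 1 (Regret in a balanced model).** *In a balanced model, the expected regret of Algorithm 2 over $n$ rounds is at most $C\sqrt{Dn}\log(2Kn)$, whatever the dimension of $v$.*

**Proof sketch.** The index $g$ may be far from the reward. However, it is a lower confidence bound up to one unknown linear function of $v$. That function averages to nearly zero on optimal arms by (B3), and the update of $\nu_t$ offsets it on the played arms. The bonus $\gamma\sigma_t^2$ has a $D$-dimensional potential, and it forces the next phase's widths to be small on optimal arms. See Appendix C.

## 5 Regret Analysis

**Theorem 2 (BALM regret).** *Under Assumptions 1 and 2, for every $T$,*
$$\mathbb ER_T\le C\sqrt{\min\{d,m/p\}\,T}\,\log(2KT)+\Big(\frac{2d}{p\lambda}\Big)^{C}.$$
*If every pair of coordinates of an arm is visible together with probability at least $p_2>0$, then*
$$\mathbb ER_T\le C\sqrt{mT}\,\log(2KT)+\Big(\frac{2d}{p_2\lambda}\Big)^{C}.$$
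*BALM uses $O(KT)$ standard operations on matrices of dimension $O(d^2)$.*

**Proof.** A round costs at most 2, so the epochs with $n$ not large cost at most $4(2d/(p\lambda))^{C_0}$ in total. In any other epoch, Step 1 costs $O(\sqrt n)$, and the failure of Lemma 2 costs at most 2 in expectation. The remaining rounds are independent of the data used to build (2), so Theorem 1 applies conditionally on those data. Sum over $n=2,4,\dots\le T$. For the second bound, use Lemma 2 with $p=p_2$. ∎

**Interpretation.** The leading term contains no condition number, and the additive term does not depend on $K$ or $T$.

Consider the model of [7], with their condition on $p$ taken at confidence level $1/T$. They show that, with probability $1-1/T$, all masks satisfy $\lambda_m(\Sigma_\Omega)\ge\frac34p\,\lambda_m(\Sigma)$. Condition each mask on this event, which changes the expected regret by at most 2. The event is increasing, so Harris's inequality gives $p_2\ge p^2$. The second bound then shows that the $\sqrt T/p^2$ term of [7] is not intrinsic to their model. Our additive term is much larger than theirs, so their bound can be better at short horizons.

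## 6 Lower Bounds: Regret and Prediction

For general mask laws, missingness does multiply $\sqrt T$. All our lower bounds use i.i.d. arms and standard Gaussian noise.

**Theorem 3 (Lower bound).** *Let $K\ge2$, $m\le d$, $p\in(0,1]$ and $T\ge md$. For every algorithm there is an instance satisfying Assumptions 1 and 2, with $\lambda\ge1/(dK)$, on which*
$$\mathbb ER_T\ge c\sqrt{\min\{d,m/p\}\,T}.$$

The case $p=1$ also matches the second bound of Theorem 2.

One might hope to prove Theorem 2 by finding a better imputation or regression method and charging its error to the regret. The next result rules this out.

**Proposition 1 (Prediction is harder).** *Let $2\le m\le d/2$ and $n\ge m^2d$. Consider any estimator that receives $n$ independent arms with their noisy rewards. There is an instance satisfying Assumptions 1 and 2, with $p\ge1/d$ and $\lambda\ge c/d$, on which its mean squared error for the mean reward of a fresh arm is at least $c\,md/n$.*

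For $K=2$, the root mean squared prediction error after $T$ rounds is therefore $\Omega(\sqrt{md/T})$, even if all rewards are revealed. On the same instances, BALM's average regret is $\widetilde O(\sqrt{d/T})$ for $T\ge d^C$. Both results are proved in Appendix D.

## 7 Masks That Depend on the Actions

We now drop Assumption 2. Identity (1) still holds, but (B3) fails.

**Theorem 4 (Dependent masks).**

*(a) Under Assumption 1 alone, an exponential-time algorithm that knows $m,\lambda,T$ has $\mathbb ER_T\le C\sqrt{mdKT}\,\log(2dT/\lambda)$.*

*(b) Let $K\ge4$, $8\log_2K\le m\le d$ and $T\ge m^2d^2K$. For every algorithm there is an instance satisfying Assumption 1, with $p=1/2$ and $\lambda\ge(dK)^{-C}$, on which*
$$\mathbb ER_T\ge c\,\sqrt{mdKT}/\log K .$$
*In this instance the mask is a known function of one always-visible coordinate.*

The instance in (b) is missing at random in Rubin's sense [17]. For minimax regret, that condition is thus no better than arbitrary dependence. At $p=1/2$, losing independence multiplies the regret by about $\sqrt{dK}$.

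**Proof sketch.** Part (a) applies EXP4 to a net of the decoders (1). For (b), each mask selects a triangular linear system whose solution compares a word with an entry of a hidden table. The subspace stores about $md/\log^2K$ entries, and each one is a separate $K$-armed bandit. See Appendix E.

## 8 Discussion

With masks independent of the actions, optimal decisions require neither the subspace nor equally accurate predictions. It is enough for the learner's choices to satisfy the same moment identities as the optimal ones.

Three limitations remain. The additive term in Theorem 2 is a polynomial of high degree, which we have not optimized, and we do not know whether it must be polynomial in $1/\lambda$. The analysis uses i.i.d. rounds and exact low rank. Finally, we have not determined the rate for masks that depend only weakly on the actions.

# Appendices

## A Linearization: Proof of Lemma 1

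**Concentration.** Let $q_{jk}$ be the probability that some mask of a round contains both $j$ and $k$. Given that this happens, the weights of the $K$ arms in that round's average are independent of the actions. By exchangeability, each weight has mean $1/K$. So the average lies in $[-1,1]$ and has mean $\Sigma_{jk}$.

Apply Hoeffding's inequality conditionally on which rounds count, and Chernoff's bound to $N_{jk}\sim\mathrm{Bin}(n/2,q_{jk})$. With probability at least $1-1/(4n)$,
$$\Delta_{jk}^2\lesssim1/N_{jk}\ \text{ for frequent pairs},\qquad q_{jk}\lesssim(N_{jk}+1)/n\ \text{ for all pairs}.\tag{3}$$

In Step 1 the played arm is uniform. Given its mask and the past, the reward times coordinate $j$ has mean $\beta_j$ and is $O(1)$-sub-Gaussian. With probability at least $1-1/(4n)$, each coordinate is seen at least $p\sqrt n/2$ times and $\|\hat\beta-\beta\|\lesssim n^{-1/4}$. Together with (3), this proves (a).

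For (b), the bounds (3) give
$$\mathbb E\max_i\|\Delta_{\Omega_i}\|_F^2\le\sum_{j,k}q_{jk}\Delta_{jk}^2\lesssim\frac1n,\qquad \sum_{(j,k)\text{ not frequent}}q_{jk}\lesssim n^{-3/4}.$$

**Perturbation.** Drop the subscript $\Omega$ from $H,J,w,\hat w$. For large $n$ we have $\|\Delta_\Omega\|<\tau\le\lambda/2$. By Weyl's inequality, $H$ has rank $m_0$ and $\|J\|\le2/\lambda$. The discarded eigenvalues of $\hat\Sigma_\Omega$ have absolute value at most $\|\Delta_\Omega\|$. In particular $\|F_\Omega\|\lesssim1$.

For $z$ in the range of $\Sigma_\Omega$, write $z=(\hat\Sigma_\Omega-\Delta_\Omega)\Sigma_\Omega^+z$. This gives
$$\|(P_\Omega-H)z\|\le2\|\Delta_\Omega\|\,\|z\|/\lambda.\tag{4}$$
Taking $z=P_\Omega x$ proves the first inequality in (c).

**The remainder.** We have $J\hat\beta=\hat w=J\hat\Sigma_\Omega\hat w$, and $J\beta=J\Sigma_\Omega w$ by (1). Hence
$$\langle\Theta,F_\Omega x\rangle=x^\top J(\beta-\hat\beta+\Delta_\Omega\hat w)=x^\top J\Sigma_\Omega(w-\hat w).$$
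By (1), the remainder in (c) equals $\langle w-\hat w,\ P_\Omega x-\Sigma_\Omega Jx\rangle$. Its two factors are
$$P_\Omega x-\Sigma_\Omega Jx=(P_\Omega-H)x+\Delta_\Omega Jx,$$
$$w-\hat w=(P_\Omega-H)w+J\Delta_\Omega w+J(\beta-\hat\beta).$$
The first has norm $\lesssim\|\Delta_\Omega\|$. The second has norm $\lesssim n^{-1/8}$, by (4), (a) and $\|w\|\le1/\lambda$. ∎

## B Balanced Features: Proof of Lemma 2

Condition on the data of Section 4.1, on the event of Appendix A. The masks $\Omega_{s,1}$ with $n/2<s\le n$ are i.i.d. and independent of those data. By the Hoeffding and Bernstein inequalities and Lemma 1, with probability at least $1-1/(2n)$,
$$\|\bar F-\mathbb EF_\Omega\|+\|\bar P-\mathbb E\tilde P_\Omega\|\lesssim n^{-1/2},\qquad \frac2n\sum_s\|\Delta_{\Omega_{s,1}}\|_F^2\lesssim\frac1n.\tag{5}$$
Irregular masks have probability $\lesssim n^{-3/4}$, so $\bar P\succeq\frac p2I$.

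**The space $W$.** We claim that every unit vector $x\in\mathcal U$ satisfies
$$\|(I-BB^\top)x\|\lesssim n^{-15/32}.\tag{6}$$

Suppose first that all $N_{jk}\ge n^{15/16}$. The set $[d]$ is regular, and $\lambda_{m_0}(\Sigma)\ge\lambda$ by interlacing. Lemma 1(c) and (3) give (6) and $D\le m$. By (3), this case holds for large $n$ whenever every $q_{jk}\ge p$.

Otherwise put $M=\bar P^{-1/2}\bar H\bar P^{-1/2}$. Then $0\preceq M\preceq I$, and
$$D\le2\operatorname{tr}M\le\frac4p\operatorname{tr}\bar H\le\frac{4m}p.$$
For $z=\bar P^{1/2}x$, Lemma 1(c) and (5) give
$$\tfrac12\operatorname{dist}(z,W')^2\le z^\top(I-M)z=\frac2n\sum_s\|(\tilde P_{\Omega_{s,1}}-H_{\Omega_{s,1}})x\|^2\lesssim\frac1n.$$
Multiplying by $\bar P^{-1/2}$ proves (6). In particular $W\ne\{0\}$.

**Conditions (B1) and (B2).** Put $\vartheta_v=\Theta/\tau$ and $\vartheta_u=B^\top\bar F^\top\Theta/\tau$. By (2), $\langle\vartheta,\phi(a)\rangle=\langle\Theta,F_\Omega x\rangle$. Both $\|\vartheta\|$ and $\|\phi(a)\|$ are $\lesssim n^{-1/16}$.

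An arm with an irregular mask has $y_0=0$, $\phi=0$ and $|\xi|=|y|\le1$. Any other arm has $|\xi|\lesssim n^{-1/8}\|\Delta_\Omega\|$. By Lemma 1(b), the two expectations in (B2) are $\lesssim n^{-5/8}$ and $\lesssim n^{-5/4}$. So (B1) and (B2) hold for large $n$.

**Condition (B3).** Let $a^\star$ be the optimal arm of smallest index. This index is a function of the actions. By Assumption 2, the mask of $a^\star$ has the common marginal law and is independent of its action $X^\star$. With $x=\mathbb EX^\star\in\mathcal U$,
$$\tau^{-1}\mathbb Ev(a^\star)=(\mathbb EF_\Omega-\bar F)x+\bar F(I-BB^\top)x+\bar FBB^\top\bar P^{-1}(\bar P-\mathbb E\tilde P_\Omega)x.$$
By (5) and (6), $\|\mathbb Ev(a^\star)\|\lesssim n^{-17/32}$, which gives (B3). ∎

## C Regret in a Balanced Model: Proof of Theorem 1

We may assume $D\le n$, since otherwise the bound is trivial. Every phase that starts within the horizon has $\ell\le n$. Write $\bar y=y-\xi$.

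**Step 1: Schur complements.** Block inversion gives
$$(V_t^{-1})^{uu}=S_t^{-1},\qquad (V_t^{-1})^{vv}=(V_t^{vv})^{-1}+A_t^\top S_t^{-1}A_t,\qquad \sigma_t^2=\|\phi\|^2_{V_t^{-1}}-\|v\|^2_{(V_t^{vv})^{-1}}.$$
Since $I\preceq V_t\preceq V_{t+1}$, the matrices $S_t$ increase, $\sigma_t\le1$, and $\|A_t^\top S_t^{-1/2}\|\le1$. Put $S=S_{\ell+1}$. By convexity, the objects computed at the end of the phase satisfy
$$\|\bar A^\top z\|\le\|z\|_S\ \text{ for all }z,\qquad \bar\sigma(a)^2\le\frac1\ell\sum_t\sigma_t(a)^2\ \text{ for all }a.\tag{7}$$

Since $\det S_t=\det V_t/\det V_t^{vv}$, we have
$$\frac{\det S_{t+1}}{\det S_t}=\frac{1+\|\phi(a_t)\|^2_{V_t^{-1}}}{1+\|v(a_t)\|^2_{(V_t^{vv})^{-1}}}\ge1+\frac{\sigma_t(a_t)^2}2.$$
Also $S_1=I$ and $S\preceq(1+\ell)I$. Therefore
$$\sum_t\sigma_t(a_t)^2\le3\log\det S\le3DL.\tag{8}$$

**Step 2: Confidence up to a linear function of $v$.** We claim that for each phase there is a vector $\zeta$, determined before the phase, with $\|\zeta\|\le\rho$ and the following property. With probability at least $1-n^{-3}$, every arm offered in the phase satisfies
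$$\bar y(a)+\langle\zeta,v(a)\rangle-2\alpha\bar\sigma(a)\ \le\ g(a)\ \le\ \bar y(a)+\langle\zeta,v(a)\rangle.\tag{9}$$
In the first phase, take $\zeta=0$ and use $|\bar y-y_0|\le1\le\alpha$.

For a later phase, consider the phase before it. Condition on the history up to the start of that earlier phase, and on the offered arms and mean rewards of all rounds. The choices within a phase do not use its rewards, so the design is now deterministic. Let $V=V_{\ell+1}$, $\phi_t=\phi(a_t)$ and $\delta=\hat\vartheta_u-\vartheta_u$. For fixed $z\in\mathbb R^D$ and $\tilde z=(z,0)$,
$$\langle\delta,z\rangle=\sum_t(\tilde z^\top V^{-1}\phi_t)\big(\eta_t+\xi(a_t)\big)-\tilde z^\top V^{-1}\vartheta,\qquad \sum_t(\tilde z^\top V^{-1}\phi_t)^2\le\|\tilde z\|_{V^{-1}}^2=\|z\|_{S^{-1}}^2.$$
We bound the three contributions in absolute value.

- The noise contributes at most $\sqrt{2L}\,\|z\|_{S^{-1}}$, with probability at least $1-2e^{-L}$.
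- The term with $\vartheta$ is at most $\|z\|_{S^{-1}}$.
- Let $Z_t=\max_a\xi(a)^2\mathbf 1\{\phi(a)\ne0\}$ in round $t$. Unconditionally, these are independent, lie in $[0,1]$ and have mean at most $1/n$. So $\mathbb Ee^{\sum Z_t}\le e^2$, and $\sum Z_t\le2+L$ with probability at least $1-e^{-L}$. By Cauchy–Schwarz, $\xi$ then contributes at most $\sqrt{2+L}\,\|z\|_{S^{-1}}$.

The total is at most $\alpha\|z\|_{S^{-1}}$. Apply this to $z=u(a)-\bar Av(a)$ for the at most $Kn$ arms of the next phase, and to the $D$ columns of $S^{1/2}$. Except with probability $5Kne^{-L}\le n^{-3}$, we obtain
$$|\langle\delta,u(a)-\bar Av(a)\rangle|\le\alpha\bar\sigma(a),\qquad\|\delta\|_S\le\alpha\sqrt D.$$
Put $\zeta=\bar A^\top\delta-\vartheta_v$. On this event (9) holds, and (7) gives $\|\zeta\|\le\alpha\sqrt D+1\le\rho$. Redefine $\zeta=0$ whenever its norm exceeds $\rho$. This proves the claim.

**Step 3: One phase.** Compare the scores of $a_t$ and of the optimal arm $a_t^\star$, and use (9):
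$$\bar y(a_t^\star)-\bar y(a_t)+\gamma\sigma_t(a_t^\star)^2\le2\alpha\bar\sigma(a_t^\star)+\langle\zeta+\nu_t,\,v(a_t)-v(a_t^\star)\rangle+\gamma\sigma_t(a_t)^2.\tag{10}$$
Sum over the phase and take expectations, using the following facts.

- Projected gradient descent with step $\rho/\sqrt\ell$ and gradients of norm at most 1 satisfies $\sum_t\langle\nu_t-\nu,v(a_t)\rangle\le\rho\sqrt\ell$ for every $\|\nu\|\le\rho$ [21]. Take $\nu=-\zeta$.
- The vector $\zeta+\nu_t$ is determined before round $t$. By (B3), $|\mathbb E\langle\zeta+\nu_t,v(a_t^\star)\rangle|\le2\rho/\sqrt n$.
- By (8), the last terms of (10) sum to at most $3L\sqrt{D\ell}$.
- By (B2), replacing $\bar y$ with $y$ costs at most $2\ell/\sqrt n$.
- If (9) fails, (10) is violated by at most $4+\gamma+4\rho$ per round. This costs $O(\sqrt{DL})$ in expectation.

Let $\mathcal R_\ell\ge0$ be the expected regret of the phase. Let $s_\ell=\mathbb E\bar\sigma(a^\star)^2$, where $\bar\sigma$ is the width used in this phase and $a^\star$ comes from a fresh round. By Jensen's inequality,
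$$\mathcal R_\ell+\gamma\sum_t\mathbb E\sigma_t(a_t^\star)^2\le8\ell\sqrt{Ls_\ell}+C_1L\sqrt{D\ell}\tag{11}$$
for a universal constant $C_1$. This also holds for a truncated last phase.

**Step 4: Induction.** The function $\sigma_t$ is determined before round $t$. For a complete phase, (7) therefore gives $\ell s_{2\ell}\le\sum_t\mathbb E\sigma_t(a_t^\star)^2$. Put $\chi_\ell=\ell s_\ell/(DL)$. Dividing (11) by $L\sqrt{D\ell}$ yields
$$\chi_{2\ell}\le16\sqrt{\chi_\ell}+2C_1,\qquad\chi_1\le1.$$
Hence $\chi_\ell$ is bounded by a universal constant. Now (11) gives $\mathcal R_\ell\le CL\sqrt{D\ell}$, and summing over $\ell=1,2,4,\dots\le n$ proves the theorem. ∎

## D Proofs of the Lower Bounds for Independent Masks

### D.1 Proof of Theorem 3

Let $q=\min\{\lfloor1/p\rfloor,\lfloor d/m\rfloor\}$ and $M=mq\ge\frac12\min\{d,m/p\}$. Set $\epsilon=\frac12\sqrt{M/T}$. Arrange $M$ coordinates in $q$ blocks of size $m$. Any remaining coordinates are zero and always visible.

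Draw hidden signs $s\in\{\pm1\}^{q\times m}$ uniformly. For each arm, let $z=0$ with probability $1-1/K$, and otherwise let $z$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$. Set
$$X_{(l,j)}=s_{lj}z_j/\sqrt q,\qquad\theta^\star_{(l,j)}=\epsilon s_{lj}/\sqrt q.$$
The mask reveals one uniformly random block. Both assumptions hold with $\lambda=1/(KM)$, and $\|\theta^\star\|=\epsilon\sqrt m\le1$.

A nonzero arm displays a uniform type $(l,j)$ and a uniform sign $\varsigma$. Its mean reward is $\epsilon s_{lj}\varsigma$. The law of what is displayed does not depend on $s$.

Each type is offered $T/M$ times in expectation. Flipping $s_{lj}$ therefore changes the law of the history by a KL divergence of at most $2\epsilon^2T/M=1/2$. By Pinsker's inequality, every guess of $s_{lj}$ errs with probability at least $1/4$.

With probability at least $1/e$, a round contains exactly one nonzero arm. Deciding whether to play it is a guess of the corresponding sign, and an error costs $\epsilon$. The regret averaged over $s$ is thus at least $\epsilon T/(4e)=\sqrt{MT}/(8e)$. ∎

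### D.2 Proof of Proposition 1

Let $q=d-m+1$ and $\epsilon^2=c_1md/n$ for a small constant $c_1$. Draw $s\in\{\pm1\}^{q\times(m-1)}$ uniformly. For each arm, let $j$ be uniform on $[m-1]$, and independently let $Y$ have density $\cos^2(\pi y/2)$ on $[-1,1]$. Set
$$X=\Big(\tfrac12e_j,\ \tfrac1{4\sqrt q}\,(Y+\epsilon s_{lj})_{l\le q}\Big).$$
The mask reveals the first $m-1$ coordinates and one uniformly random coordinate $l$ of the rest. The rank is $m$. Since $Y$ is centered with constant variance, $\lambda\ge c/d$.

Let $\theta^\star$ have entries $-\frac{\epsilon}{4q}\sum_ls_{lj}$ on the first group of coordinates and $1/(2\sqrt q)$ on the second. Then $\|\theta^\star\|\le1$ and the mean reward is $Y/8$.

An arm displays $(l,j)$ and $Z=Y+\epsilon s_{lj}$, so its mean reward is $(Z-\epsilon s_{lj})/8$. Flipping $s_{lj}$ affects a sample only with probability $1/(q(m-1))$. In that case it shifts $Z$ by $2\epsilon$, and it shifts the Gaussian reward given $Z$ by $\epsilon/4$. The square root of the density of $Y$ is Lipschitz, so the squared Hellinger distance per sample is $O(\epsilon^2/(md))$.

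Given that the test arm has type $(l,j)$, the $n$ samples and the test arm together have squared Hellinger distance $O(c_1)$. For small $c_1$, every guess of $s_{lj}$ errs with probability at least $1/4$. A prediction with error below $\epsilon/8$ would give a correct guess. The mean squared error is therefore at least $\epsilon^2/256$. ∎

## E Dependent Masks: Proof of Theorem 4

### E.1 Upper bound

Write $\Sigma=GG^\top$ with $G\in\mathbb R^{d\times m}$, and put $\varrho=\lambda^2/T$. By (1), the score
$$f_{G,\beta}(\Omega,P_\Omega x)=(P_\Omega\beta)^\top\big((GG^\top)_\Omega+\varrho I\big)^{-1}P_\Omega x$$
is within $\varrho/\lambda^2=1/T$ of the mean reward. All entries of $G$ and $\beta$ lie in $[-1,1]$. Rounding them to a grid of spacing $\varrho^2/(d^2T)$ changes the score by $O(1/T)$.

The greedy policies of the grid points form a class $\Pi$ with $\log|\Pi|=O(md\log(2dT/\lambda))$. One of them has total regret $O(1)$.

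For rewards in $[0,1]$, EXP4 has expected regret $O(\sqrt{KT\log|\Pi|})$ against each policy in $\Pi$ [3]. Clip the rewards to $\pm(1+2\sqrt{\log(2T)})$, which changes each mean by $O(1/T)$. Rescaling and applying EXP4 proves (a).

### E.2 Lower bound

**Items.** Let
$$k=\lfloor\log_2K\rfloor,\quad K'=2^k,\quad q_1=\lfloor m/(4k)\rfloor,\quad q_2=\lfloor d/(8k)\rfloor,\quad M=q_1q_2.$$
A *cell* is a pair $(i,j)\in[q_1]\times[q_2]$. Each cell holds an independent uniform hidden word $s(i,j)\in\{0,1\}^k$. An *item* $(i,j,b)$ is a cell together with a word $b\in\{0,1\}^k$. It is *good* if $b=s(i,j)$.

**The subspace.** The latent variables are $\iota$, $h_0,\dots,h_k$, and $z_{l,i}$ for $l\in[k]$ and $i\in[q_1]$. There are $2+k+kq_1\le m$ of them. The coordinates of $\sqrt d\,X$ are the following linear forms:

- $\iota$ and $h_0$;
- $z_{l,i}$ and $z_{l,i}-h_{l-1}$, for each $l,i$;
- $f_{l,j,e}=h_l-\sum_i\mathbf 1\{s_l(i,j)=e\}\,z_{l,i}$, for each $l,j$ and $e\in\{0,1\}$.

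These are at most $d$ forms. Any remaining coordinates are zero.

**The arms.** With probability $1/2$, an arm is zero and fully visible. Otherwise it is a uniform item $(i,j,b)$, with latent values
$$h_l=\mathbf 1\{b\text{ and }s(i,j)\text{ agree in their first }l\text{ bits}\},\qquad z_{l,i'}=h_{l-1}\mathbf 1\{i'=i\}.$$
Its value of $\iota$ is the item's serial number in $[MK']$, divided by $MK'$. Its mask reveals $\iota$, $h_0$, and for each $l$ the forms
$$z_{l,i}-h_{l-1},\qquad z_{l,i'}\ \ (i'\ne i),\qquad f_{l,j,b_l}.$$

The mask is a function of $\iota$, and $p=1/2$. Every form takes values in $[-1,1]$, so $\|X\|\le1$. Apart from $\iota$ and $h_0=1$, all revealed values of an item are zero. Hence the displayed arms carry no information about $s$.

Let the mean reward be $\epsilon h_k$, where $\epsilon=c_1\sqrt{MK'/T}$ for a small constant $c_1$. Good items pay $\epsilon$ and all other arms pay 0. Since $h_k$ is a sum of at most $q_1+1$ forms, $\|\theta^\star\|\le\epsilon\sqrt{md}\le1$.

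**Conditioning.** The revealed forms are a unit triangular system in the order $\iota,h_0,z_{1,\cdot},h_1,z_{2,\cdot},\dots$. Solving it expresses each latent variable as a sum of distinct revealed forms. So the map from latent variables to visible coordinates has least singular value at least $d^{-C}$.

It remains to bound the nonzero eigenvalues of the latent second-moment matrix. Two items of one cell that are both wrong in the first bit differ only in $\iota$. Their difference is a multiple of the basis vector $e_\iota$, of length at least $1/(MK')$. Modulo $e_\iota$, such items and the differences between items with consecutive agreement lengths give the vectors $e_{h_{l-1}}+e_{z_{l,i}}$ and $e_{h_k}$.

These vectors and $e_\iota$ span the support. In this basis, the coefficients of a vector are among its own coordinates. So every unit vector in the span is a combination of support points with coefficients of total size at most $(dK)^C$. It must then have inner product at least $(dK)^{-C}$ in absolute value with one of those points. Each item has probability $1/(2MK')$, and $\lambda\ge(dK)^{-C}$ follows after enlarging $C$.

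**Counting good plays.** Each item is offered at most $T/M$ times in expectation. By Chernoff's bound and $T\ge m^2d^2K$, with probability at least $0.99$ no item is offered more than $2T/M$ times. Condition on such a sequence of offers, which is independent of $s$.

Let $n^\star=\lceil40T/M\rceil$. For a cell $\omega$, let $N_{\omega,b}$ count the plays of $(\omega,b)$ among the first $n^\star$ plays from that cell. Put $N_\omega=\sum_bN_{\omega,b}\le n^\star$. At most $M/40$ cells are played more than $n^\star$ times. The number of good plays is therefore at most
$$\sum_\omega N_{\omega,s(\omega)}+T/20.\tag{12}$$

Fix $\omega$ and the words of all other cells. Stop the history at the $n^\star$-th play from $\omega$, or at time $T$. Let $\mathbb P_b$ be its law when $s(\omega)=b$. Let $\mathbb P_0$ be its law when all items of $\omega$ have mean zero.

The chain rule [14, Chapter 15] gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_b)=\epsilon^2\,\mathbb E_0N_{\omega,b}/2$. By the Pinsker and Jensen inequalities, the average over $b$ of $\mathrm{TV}(\mathbb P_0,\mathbb P_b)$ is at most $\delta=\frac\epsilon2\sqrt{n^\star/K'}$. Changing measure twice gives
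$$\frac1{K'}\sum_b\mathbb E_bN_{\omega,b}\ \le\ \frac{\mathbb E_0N_\omega}{K'}+\frac{2T}M\delta\ \le\ \frac1{K'}\cdot\frac1{K'}\sum_b\mathbb E_bN_\omega+\Big(n^\star+\frac{2T}M\Big)\delta.$$

Average over the other words and sum over $\omega$. Since $\sum_\omega N_\omega\le T$ and $K'\ge4$, the sum in (12) has expectation at most $T/4+43T\delta$. For small $c_1$ this is at most $0.26\,T$. Adding $T/20$ and the excluded offer sequences, the expected number of good plays is at most $0.32\,T$.

A round offers a good item with probability $1-(1-1/(2K'))^K\ge1-e^{-1/2}>0.39$. The regret averaged over $s$ is therefore at least
$$0.07\,\epsilon T\ \ge\ c\sqrt{mdKT}/\log K.\qquad∎$$
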